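# The limits of a Gaussian interpretation of spectral embedding: when mixture-model clustering fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a stochastic block model, the spectral embedding of a graph asymptotically resembles a sample from a Gaussian mixture. It is therefore commonly recommended to cluster it by fitting such a mixture, instead of using $K$-means. This paper determines how far that recommendation holds. We construct a nearly bipartite three-community model, at every density from logarithmic degree upwards, on which the maximum likelihood mixture misclassifies half of the nodes while $K$-means makes no error. We then find exactly how much regularisation is needed. If degrees are of order $D$ and the fitted covariances are bounded below at scale $D^{-\gamma}$, the method is consistent on all regular block models if and only if $\gamma\le2$. It shares the exact recovery guarantee of $K$-means if and only if $\gamma\le1$. For a fixed, invertible block matrix with positive entries, we obtain the exact recovery threshold of the unregularised method. It can exceed the threshold predicted by the central limit theorem by an arbitrarily large factor, and we give a sharp bound on this loss.

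## 1 Introduction

Spectral clustering has two steps: the nodes of a graph are turned into points using a few eigenvectors, and the points are then partitioned. The first step is by now very well understood. Much of what is believed about the second has been inferred from limit theorems for the first.

A prominent example is due to Rubin-Delanchy, Cape, Tang and Priebe (2022). They prove that the spectral embedding of a generalised random dot product graph is uniformly consistent and has asymptotically Gaussian error. From this they conclude that one should fit a Gaussian mixture with components of varying volume, shape and orientation. This extends advice of Athreya et al. (2016) and Tang and Priebe (2018) to block matrices with negative eigenvalues, such as those of client–server networks. There the mixture has the added attraction of being invariant under indefinite orthogonal transformations, and they expect any regularisation of the fit to have little effect on large graphs.

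We show that the recommendation can fail in just this setting. Consider $2n/3$ clients and two types of server, with $n/6$ nodes each, and edge probabilities

$$
\begin{pmatrix} \frac{3\log 2}{2n} & \rho/3 & 2\rho/3\\ \rho/3&0&0\\ 2\rho/3&0&0\end{pmatrix}.
$$

The graph is bipartite apart from a few *stray* edges between clients, and about half of the clients have no stray edge. Once $D=n\rho$ exceeds a constant multiple of $\log n$, the embedding consists of three tight, well-separated clouds, which $K$-means recovers perfectly. The maximum likelihood mixture instead merges the two types of server, and splits the clients according to whether they have a stray edge. It misclassifies half of the nodes. Putting all nodes in one cluster would misclassify a third.

The cause lies below the resolution of the central limit theorem. Relative to the whole embedding, each cloud has length $D^{-1/2}$. A stray edge moves a client sideways by $D^{-1}$, and the clients without one lie in a strip of width $D^{-2}$. Giving that strip its own component gains $\log D$ in log-likelihood for each of $n/3$ nodes. Merging the servers costs only $\frac12\log D$ for each of $n/3$ nodes.

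Several lines of earlier work are close to ours. Perfect clustering by $K$-means goes back to Lyzinski et al. (2014), and Zhang (2023) found its error exponent under the planted partition model. The optimal exact recovery threshold is due to Abbe and Sandon (2015); for optimal spectral procedures see Abbe et al. (2020) and Zhou (2026). The case for the Gaussian mixture has rested on limit theorems, on simulation (Athreya et al., 2016; Pisano et al., 2020), and on the Chernoff information between the limiting Gaussians (Tang and Priebe, 2018; Cape et al., 2019; Priebe et al., 2019). We know of no earlier consistency, inconsistency or threshold theorem for the fitted mixture itself. Modell et al. (2022) describe how the embedding of an exactly bipartite graph lies on two subspaces, and our example perturbs that geometry.

It is also classical that mixture likelihoods have spurious maxima, carried by a few observations (Day, 1969; Hathaway, 1985), and that a remote outlier can break the fit (Hennig, 2004). Our example has neither feature: the points are bounded and every fitted cluster holds a fixed proportion of the nodes. Consistency results for constrained mixtures, such as Coretto and Hennig (2025), concern samples from a fixed distribution and do not apply here. Finally, our results for a fixed block matrix rest on a phenomenon identified by Hoeffding (1965), that the chi-square statistic is inferior to the likelihood ratio for large deviations.

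Section 2 defines the models and the procedure. Section 3 states the results, and Section 4 draws out their consequences for practice. Section 5 concludes, and the Appendix contains the proofs.

## 2 The data, spectral clustering, and model

We observe the adjacency matrix $\mathbf A$ of a simple undirected graph on $n$ nodes. Node $i$ has a deterministic label $Z_i\in\{1,\dots,K\}$, and $\mathcal C_k=\{i:Z_i=k\}$ is the $k$th community. We write *whp* for "with probability tending to one".

**Definition 1 (Regular sequence of block models).** Fix $K\ge2$ and $d$, and let $\mathbf A_{ij}\sim\text{Bernoulli}(\rho_n\mathbf B^{(n)}_{Z_iZ_j})$ independently for $i<j$. The sequence is *regular* if:

1. $|\mathcal C_k|/n\to\pi_k>0$ for each $k$;
2. the symmetric matrices $\mathbf B^{(n)}\in[0,1]^{K\times K}$ have rank $d$ and converge to a matrix $\mathbf B$ of rank $d$ with distinct rows;
3. $\rho_n=1$ or $\rho_n\to0$, and $D=n\rho_n\ge c\log n$ for some $c>0$.

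It has *margin* $\nu>0$ if the $\pi_k$, the non-zero singular values of $\mathbf B$, and the distances between rows of $\mathbf B$ are all at least $\nu$.

The adjacency spectral embedding is $\hat{\mathbf X}=\hat{\mathbf U}|\hat{\mathbf S}|^{1/2}$, with rows $\hat X_i$. Here $\hat{\mathbf S}$ holds the $d$ eigenvalues of $\mathbf A$ of largest magnitude and $\hat{\mathbf U}$ their orthonormal eigenvectors. A mixture $\theta=(w_k,\mu_k,\boldsymbol\Gamma_k)_{k\le K}$ has log-likelihood

$$
\ell(\theta)=\sum_i\log\sum_k w_k\,\phi(\hat X_i;\mu_k,\boldsymbol\Gamma_k),
$$

where $\phi$ is the Gaussian density. Its *clusters* are formed by assigning each node to the component that maximises $w_k\phi(\hat X_i;\mu_k,\boldsymbol\Gamma_k)$. Since $\ell$ is unbounded, some restriction is needed.

**Definition 2 (Gaussian mixture spectral clustering, $\mathrm{GM}(\gamma)$).** For $0<\gamma<\infty$, a mixture is *admissible* if

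$$
\boldsymbol\Gamma_k\succeq D^{-\gamma}\,n^{-1}\hat{\mathbf X}^\top\hat{\mathbf X}\quad\text{for all }k.
$$

For $\gamma=\infty$, the *unregularised* case, any positive-definite covariances are allowed. A mixture is then admissible if each cluster has at least $\tau n$ nodes, where $\tau\in(0,\min_k\pi_k)$ is fixed. A *fit* is an admissible mixture whose log-likelihood is within $1$ of the admissible supremum, and $\mathrm{GM}(\gamma)$ returns the clusters of a fit.

The *error* of a clustering is the proportion of misclassified nodes, minimised over relabellings. A method is *consistent* if its error tends to zero in probability, and *exact* if its error is zero. Our statements hold simultaneously for all fits, and include the assertion that a fit exists whp.

### 2.1 Special cases

**Nearly bipartite models.** Split the nodes into sides $L$ and $R$, with $|L|/n\to\alpha\in(0,1)$, and give them weights $a_i$ $(i\in L)$ and $b_j$ $(j\in R)$. An edge across the sides has probability $\rho_na_ib_j$. A stray edge within $L$ has probability $\kappa a_ia_{i'}/n$, and $R$ contains no edges. We use two instances.

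- *Model I.* The side $L$ is one community, with $a_i=1$. The side $R$ consists of two communities $R_1,R_2$ of equal size, with weights $1/3$ and $2/3$. We take $\kappa=(\log2)/\alpha$. The introductory example has $\alpha=2/3$.
- *Model II.* There are three communities of equal size: two in $L$, with weights $1/2$ and $1$, and one in $R$, with weight $2/3$. We take $\rho_n\to0$ and $\kappa=c_0/D$, for a constant $c_0\in(0,1]$.

Both are regular, with $K=3$ and $d=2$, and both are generalised random dot product graphs of signature $(1,1)$.

**A core–periphery model.** For $0<\varepsilon<1$, let

$$
\mathbf B=\begin{pmatrix}\varepsilon&1\\1&1\end{pmatrix},\qquad \pi=(1/2,1/2).\tag{1}
$$

The signature is again $(1,1)$, and the margin is bounded below uniformly over $\varepsilon\le1/2$.

### 2.2 Invariance

Because the covariance floor is stated relative to $\hat{\mathbf X}^\top\hat{\mathbf X}$, in the spirit of Rocci et al. (2018), $\mathrm{GM}(\gamma)$ is unchanged by any invertible linear transformation of the embedding. In particular, it is invariant under the indefinite orthogonal group. The proofs use only the order of magnitude of the floor. They apply equally if $D$ is replaced by the observed average degree, or $n^{-1}\hat{\mathbf X}^\top\hat{\mathbf X}$ by $\rho_n\mathbf I$.

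## 3 Asymptotics

### 3.1 Results for regular sequences

**Theorem 3 (Three regimes of regularisation).** *There is a constant $t_0=t_0(K,\nu)$ such that $K$-means applied to $\hat{\mathbf X}$ is exact whp on every regular sequence with margin $\nu$ and $D\ge t_0\log n$. Moreover:*

*(a) If $0<\gamma\le1$, then $\mathrm{GM}(\gamma)$ is exact whp under the same condition.*

*(b) If $1<\gamma\le2$, then $\mathrm{GM}(\gamma)$ is consistent on every regular sequence. However, there is a regular sequence with $D/\log n\to\infty$ on which whp it is not exact.*

*(c) If $2<\gamma\le\infty$, then for every $\rho_n$ allowed by Definition 1 there is a regular sequence on which the error of $\mathrm{GM}(\gamma)$ tends to $1/2$ in probability.*

The statement about $K$-means is essentially known, and is included for comparison. Part (c) follows from the next theorem, which identifies what the mixture finds. Let $L_k$ be the set of nodes in $L$ with exactly $k$ stray edges, and put $L_+=L\setminus L_0$.

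**Theorem 4 (Inconsistency on a nearly bipartite graph).** *Let $2<\gamma\le\infty$, and consider Model I with $\alpha>\max(2/\gamma,1/2)$. Up to $o_{\mathbb P}(n)$ nodes, the clusters returned by $\mathrm{GM}(\gamma)$ are $L_0$, $L_+$ and $R$. In particular, the error tends to $1/2$ in probability.*

One might hope to avoid the problem by starting from the right answer. The *plug-in mixture* of a partition uses the proportions, sample means and sample covariances of its parts, with the floor of Definition 2 added to the covariances when $\gamma<\infty$. The *trained classifier* is the plug-in mixture of the true partition.

**Theorem 5 (Worst-case error of the trained classifier).** *If $1\le\gamma<\infty$, the trained classifier misclassifies $O_{\mathbb P}(n/D)$ nodes on every regular sequence. If $3<\gamma\le\infty$ and $c_0$ is small enough, then under Model II it misclassifies at least $cn/D$ nodes whp, for some $c>0$.*

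Thus, at every degree $D=o(n)$, unregularised Gaussians estimated from the true communities can misclassify a diverging number of the nodes they were trained on.

### 3.2 Results for a fixed block matrix

Now suppose that $\mathbf B^{(n)}=\mathbf B$ is invertible with positive entries, and that $\rho_n\to0$. Put $\lambda_{kj}=\pi_j\mathbf B_{kj}$ and $h(u)=(1+u)\log(1+u)-u$. For $x\in[0,\infty)^K$, define

$$
\chi_k(x)=\sum_j\frac{(x_j-\lambda_{kj})^2}{\lambda_{kj}},\qquad I_k(x)=\sum_j\lambda_{kj}\,h\Big(\frac{x_j}{\lambda_{kj}}-1\Big),
$$

and

$$
E_{\rm GM}=\min_{k\ne l}\ \inf\{I_k(x):\chi_l(x)\le\chi_k(x)\}.
$$

**Theorem 6 (Exact recovery threshold).** *Let $1<\gamma\le\infty$. If $\liminf D/\log n>1/E_{\rm GM}$, then $\mathrm{GM}(\gamma)$ is exact whp. If $\limsup D/\log n<1/E_{\rm GM}$, then whp it is not exact.*

The central limit theorem suggests a different exponent. The smallest Chernoff information between two of the limiting Gaussians is asymptotic to $DE_{\rm CLT}$, where

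$$
E_{\rm CLT}=\min_{k\ne l}\ \max_{0\le s\le1}\ \frac{s(1-s)}2\sum_j\frac{(\lambda_{kj}-\lambda_{lj})^2}{s\lambda_{kj}+(1-s)\lambda_{lj}}.
$$

**Theorem 7 (Sharp comparison with the Gaussian prediction).** *With $\lambda_*=\min_{k,j}\lambda_{kj}$,*

$$
E_{\rm GM}\ \ge\ \lambda_*\,h\Big(\sqrt{2E_{\rm CLT}/\lambda_*}\Big).
$$

*Equality holds in model (1) for every $\varepsilon$, so the bound is attained for every positive value of $E_{\rm CLT}/\lambda_*$. In that model,*

$$
E_{\rm CLT}=\tfrac14(1-\sqrt\varepsilon)^2,\qquad E_{\rm GM}=\tfrac14\sqrt\varepsilon\log(1/\varepsilon)-\tfrac12(\sqrt\varepsilon-\varepsilon).
$$

In units of $\lambda_*$, the true exponent can therefore be as small as the square root of the predicted one, up to a logarithmic factor.

**Remark 1 (Proof overview).** Up to $O(n)$, maximising the likelihood amounts to choosing a partition whose parts have small covariance determinants. For Theorem 4, we expand the two eigenvectors to third order and show that each $L_k$ and $R_k$ is a non-degenerate Gaussian cloud at its own scale. This bounds the determinant of every possible cluster, and leaves a finite optimisation. For $\gamma\le2$, the floor hides all structure finer than the effect of one edge, and the Berry–Esseen theorem rules out thin subsets at coarser scales. For Theorem 6, the fitted rule converges to a minimum chi-square rule on neighbour counts, whose large deviations are Poisson.

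### 3.3 Discussion

These results do not contradict the limit theorems of Rubin-Delanchy et al. (2022). In all our examples the error of the embedding is, to first order, a sum of independent terms (Lemma 8). What fails is the step from that description to a clustering guarantee.

In Models I and II the stray-edge probabilities vanish relative to the others, whereas those authors hold the block matrix fixed. By Theorem 6, a fixed, invertible, positive block matrix is recovered exactly when $\log n\ll D\ll n$. Theorems 4 and 7 show that this guarantee is not uniform over well-conditioned models.

## 4 Implications for spectral clustering

Theorem 3(a) supports the following modification. It keeps the invariance of the mixture, and has the exact recovery guarantee of $K$-means.

> **Algorithm 1** Spectral clustering with a covariance floor
>
> **input** $\mathbf A$, $d$ and $K$
> 1. compute the adjacency spectral embedding $\hat{\mathbf X}$
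> 2. maximise the mixture likelihood subject to $\boldsymbol\Gamma_k\succeq\hat{\mathbf X}^\top\hat{\mathbf X}/\sum_{i,j}\mathbf A_{ij}$ for all $k$
>
> **return** the clusters of the fitted mixture

The floor may be multiplied by any positive constant, at the price of changing $t_0$. By Theorem 3(b, c), it cannot be lowered by any power of the degree.

Table 1 shows the cost of omitting the floor in model (1). The optimal threshold is that of Abbe and Sandon (2015), which here equals $2/\max_{0\le s\le1}(s\varepsilon+1-s-\varepsilon^s)$. As $\varepsilon\to0$ the problem becomes easier, and the threshold for $K$-means stays bounded by Theorem 3. The threshold for the unregularised mixture diverges like $4/\{\sqrt\varepsilon\log(1/\varepsilon)\}$.

| $\varepsilon$ | optimal | predicted, $1/E_{\rm CLT}$ | actual, $1/E_{\rm GM}$ |
|---|---|---|---|
| $10^{-1}$ | 8.3 | 8.6 | 13.5 |
| $10^{-2}$ | 4.4 | 4.9 | 14.3 |
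| $10^{-4}$ | 3.1 | 4.1 | 55.3 |
| $10^{-6}$ | 2.7 | 4.0 | 338.5 |

*Table 1: The value of $D/\log n$ needed for exact recovery in model (1), computed from the formulae above.*

## 5 Conclusion

Asymptotic normality does not by itself justify fitting an unrestricted Gaussian mixture to a spectral embedding. Uniform guarantees need a covariance floor, at the scale of a single edge for consistency and at the scale of the central limit theorem for exact recovery. Our results concern the adjacency embedding, the likelihood maximiser and the trained classifier. We have not treated the Laplacian embedding, or the local maxima reached by particular implementations of the EM algorithm.

## Appendix A Preliminaries

Positive constants $c,C$ do not depend on $n$ or on the auxiliary parameters $\epsilon,\delta$, whereas $c_\delta,C_\delta$ may depend on $\delta$. We write $\|\cdot\|_n=n^{-1/2}\|\cdot\|_F$, $\rho=\rho_n$ and $\eta=D^{-\gamma}$, with $\eta=0$ if $\gamma=\infty$.

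### A.1 Linearisation

Let $\mathbf P_{ij}=\rho\mathbf B^{(n)}_{Z_iZ_j}$ for all $i,j$, and $\mathbf E=\mathbf A-\mathbf P$. We use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $D/n$, and $D\ge c\log n$, then $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt D$ with probability at least $1-1/n$, where $C$ depends only on $c$. With a Chernoff bound, this lets us assume that $\|\mathbf E\|\le C\sqrt D$ and that all degrees are at most $CD$.

The $d$ non-zero eigenvalues of $\mathbf P$ have magnitude in $[\nu^2D/2,D]$ for large $n$. Let the columns of $\mathbf V\in\mathbb R^{n\times d}$ span the range of $\mathbf P$, with $\mathbf V^\top\mathbf V=n\mathbf I$. The rows of $\mathbf V$ are constant on communities, hence bounded. With $\hat{\boldsymbol\Pi}=\hat{\mathbf U}\hat{\mathbf U}^\top$, define

$$
\mathbf W=\mathbf A\mathbf V/D,\qquad \mathbf Y=\hat{\boldsymbol\Pi}\mathbf W,\qquad \boldsymbol\Omega=\mathbf P\mathbf V/D.
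$$

The rows of $\boldsymbol\Omega$ are $\omega_{Z_i}$, where $\|\omega_k-\omega_l\|^2\to\sum_j\pi_j(\mathbf B_{kj}-\mathbf B_{lj})^2\ge\nu^3$ for $k\ne l$.

**Lemma 8.** *The following hold whp. If $D\ge\log n$, the constants depend only on $K$ and $\nu$.*

*(i) $\mathbf Y$ equals $\rho^{-1/2}\hat{\mathbf X}$ times a matrix with singular values in $[c,C]$, and $c\mathbf I\preceq n^{-1}\mathbf Y^\top\mathbf Y\preceq C\mathbf I$.*

*(ii) $\|\mathbf Y-\mathbf W\|_n\le C/D$ and $\|\mathbf Y-\boldsymbol\Omega\|_n\le C/\sqrt D$.*

*(iii) $\max_i\|Y_i\|\le C$ and $\max_i\|Y_i-W_i\|=o_{\mathbb P}(1)$.*

*Proof.* Let $\mathbf R=\hat{\boldsymbol\Pi}\mathbf V-\mathbf V$. The Davis–Kahan theorem gives $\|\mathbf R\|_n\le C/\sqrt D$. Part (i) follows from this, Weyl's inequality and $\mathbf Y=\hat{\mathbf U}\hat{\mathbf S}\hat{\mathbf U}^\top\mathbf V/D$. For (ii), note that $\mathbf Y-\mathbf W=\mathbf A\mathbf R/D$, that $\mathbf A$ has norm at most $\|\mathbf E\|$ on the range of $\mathbf I-\hat{\boldsymbol\Pi}$, and that $\mathbf W-\boldsymbol\Omega=\mathbf E\mathbf V/D$.

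For (iii) we use the leave-one-out method (Abbe et al., 2020). Let $M=1+\max_i\|Y_i\|$, so that the rows of $\sqrt n\hat{\mathbf U}$ and $\mathbf R$ have norm at most $CM$. Form $\mathbf A^{(i)}$ by replacing row and column $i$ of $\mathbf A$ with those of $\mathbf P$, and define $\mathbf R^{(i)}$ from it as above. Then $\|\mathbf A^{(i)}-\mathbf P\|\le\|\mathbf E\|$, so $\|\mathbf R^{(i)}\|_n\le C/\sqrt D$. By Davis–Kahan and the degree bound,

$$
\|\mathbf R-\mathbf R^{(i)}\|_F\le C\sqrt n\,\|(\mathbf A-\mathbf A^{(i)})\hat{\mathbf U}\|_F/D\le CM.
$$

Hence the rows of $\mathbf R^{(i)}$ have norm at most $CM$. Writing $\mathbf A_i$ for row $i$ of $\mathbf A$, we also get $\|\mathbf A_i(\mathbf R-\mathbf R^{(i)})\|\le CM\sqrt D$.

The set of rows of $\mathbf R^{(i)}$ with norm above $\epsilon$ is independent of $\mathbf A_i$, and has at most $Cn/(\epsilon^2D)$ elements. Node $i$ has $\epsilon D$ or more neighbours in a given set of this size with probability at most $\{C/(\epsilon^3D)\}^{\epsilon D}=o(1/n)$. So whp $\|\mathbf A_i\mathbf R^{(i)}\|\le C\epsilon DM$ for all $i$, and therefore $\max_i\|Y_i-W_i\|\le C\epsilon M$. Since $\max_i\|W_i\|\le C$, taking $\epsilon$ small gives $M\le C$, and (iii) follows. ∎

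By (iii) and Bernstein's inequality, for every $\delta>0$ there is $t=t(K,\nu,\delta)$ such that

$$
D\ge t\log n\quad\Longrightarrow\quad \max_i\|Y_i-\omega_{Z_i}\|\le\delta\ \text{ whp}.\tag{2}
$$

In that case the rows of $\rho^{-1/2}\hat{\mathbf X}$ lie within $C\delta$ of $K$ points which are at least $c$ apart. The optimal $K$-means cost is at most $C\delta^2n$, so each of these points has a centre within $C\delta$. For small $\delta$, this proves the $K$-means statement of Theorem 3.

### A.2 From likelihoods to partitions

By invariance we may fit the mixture to $\mathbf Y$. The floor becomes a matrix $\mathbf F$ with $c\eta\mathbf I\preceq\mathbf F\preceq C\eta\mathbf I$. For a set $T$ of nodes, let $\operatorname{Cov}(T)$ be the covariance of the empirical law of $(Y_i)_{i\in T}$, and put $\mathbf M(T)=\operatorname{Cov}(T)+\mathbf F$. For a partition $\mathcal T=(T_1,\dots,T_K)$, let

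$$
\Lambda(\mathcal T)=-\tfrac12\sum_k|T_k|\log\det\mathbf M(T_k).
$$

**Lemma 9.** *An admissible mixture with clusters $\mathcal T$ has $\ell\le\Lambda(\mathcal T)+Cn$. The plug-in mixture of a partition $\mathcal T$ has $\ell\ge\Lambda(\mathcal T)-Cn$.*

*Proof.* At a point of $T_k$, the mixture density is at most $K$ times its $k$th term. Also

$$
\sum_{i\in T_k}\log\phi(Y_i;\mu_k,\boldsymbol\Gamma_k)\le-\tfrac12|T_k|\big\{\log\det\boldsymbol\Gamma_k+\operatorname{tr}(\boldsymbol\Gamma_k^{-1}\operatorname{Cov}(T_k))\big\}.
$$

Since $\operatorname{tr}(\boldsymbol\Gamma_k^{-1}\mathbf F)\le d$, the braces are at least $\log\det\boldsymbol\Gamma_k+\operatorname{tr}(\boldsymbol\Gamma_k^{-1}\mathbf M(T_k))-d\ge\log\det\mathbf M(T_k)$. For the second claim, keep only the $k$th term on $T_k$, and use $\operatorname{tr}(\mathbf M(T_k)^{-1}\operatorname{Cov}(T_k))\le d$. ∎

We often use the following bounds. Let $T',T''\subset T$ be disjoint, with at least $\delta n$ nodes each, and let $\Delta$ be the difference of their means. Then

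$$
\operatorname{Cov}(T)\succeq\delta\operatorname{Cov}(T'),\qquad \operatorname{Cov}(T)\succeq\delta^2\{\operatorname{Cov}(T')+\Delta\Delta^\top\}.\tag{3}
$$

The second follows by keeping only the pairs between $T'$ and $T''$ in $\operatorname{Cov}(T)=\frac1{2|T|^2}\sum_{i,j\in T}(Y_i-Y_j)(Y_i-Y_j)^\top$.

### A.3 The upper bound in Theorem 5

Let $\gamma\ge1$, and suppose $\log\det\mathbf M(\mathcal C_k)=O(\log D)$ for all $k$, as is automatic when $\gamma<\infty$. By Lemma 8(ii), $\mathbf M(\mathcal C_k)\preceq C\mathbf I/D$ and the community means are at least $c$ apart. Take $c_1>0$ small. A node at squared Mahalanobis distance at most $c_1D$ from its own component is then at squared distance at least $2c_1D$ from every other, and is correctly classified. The squared distances of nodes to their own components average at most $d$. By Markov's inequality, at most $Cn/D$ nodes are misclassified. ∎

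## Appendix B Proof of Theorems 4 and 5

In this appendix, $O_{\mathbb P}$ and $o_{\mathbb P}$ for vectors indexed by nodes refer to $\|\cdot\|_n$. We write $\boldsymbol\Pi_x$ for the projection orthogonal to a vector $x$.

### B.1 Expansion of the eigenvectors

Consider either model. Let $\mathbf H$ be the adjacency matrix of the stray edges, and $\mathbf A_{LR}=\rho ab^\top+\mathbf N$ the block of $\mathbf A$ between the sides. These are independent, and $\|\mathbf N\|\le C\sqrt D$.

Krivelevich and Sudakov (2003) show that the largest eigenvalue of $G(n,p)$ is whp asymptotic to the larger of $np$ and the square root of the maximum degree, provided this quantity diverges. The stray graph can be coupled inside $G(n,C/n)$, whose maximum degree diverges and is $o_{\mathbb P}(\log n)$. Hence $\|\mathbf H\|=o_{\mathbb P}(\sqrt D)$. Also, computing means and variances, any vector $q$ depending only on $\mathbf A_{LR}$ satisfies

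$$
\mathbb E(\|\mathbf Hq\|_n^2\mid\mathbf A_{LR})\le(\kappa+\kappa^2)\|q\|_n^2.\tag{4}
$$

Separate the leading singular pair by writing $\mathbf A_{LR}=\sigma uv^\top/n+\mathbf N_\perp$, where $\|u\|_n=\|v\|_n=1$ and $\|\mathbf N_\perp\|\le\|\mathbf N\|$. Put $a_0=\|a\|_n$ and $b_0=\|b\|_n$. By the Weyl and Davis–Kahan theorems,

$$
\sigma=a_0b_0D+O_{\mathbb P}(\sqrt D),\qquad u=a/a_0+O_{\mathbb P}(D^{-1/2}),\qquad v=b/b_0+O_{\mathbb P}(D^{-1/2}).
$$

Substituting into $\sigma u=\mathbf A_{LR}v$ and $\sigma v=\mathbf A_{LR}^\top u$ gives, for some random scalars $u_0,v_0$,

$$
u=u_0a+\frac{\mathbf Nb}{b_0\sigma}+O_{\mathbb P}(1/D),\qquad v=v_0b+\frac{\mathbf N^\top a}{a_0\sigma}+O_{\mathbb P}(1/D).\tag{5}
$$

Let $s=\mathbf Ha$ and $\tilde s=\boldsymbol\Pi_as$. By (4), $s=O_{\mathbb P}(\sqrt\kappa)$ and $a_0\mathbf Hu=s+O_{\mathbb P}(\sqrt{\kappa/D})$.

The two leading eigenvalues of $\mathbf A$ are $\lambda_\pm=\pm\sigma+o_{\mathbb P}(\sqrt D)$, and their eigenvectors are asymptotically parallel to $(u,\pm v)$. Write the eigenvectors as $(x_\pm,y_\pm)$, scaled so that $x_\pm=u+w_\pm$ with $w_\pm\perp u$. For the rest of this appendix, $\mathbf Y$ denotes the matrix with these two columns. This is a well-conditioned change of coordinates, so Section A.2 and the bound $\max_i\|Y_i\|\le C$ still apply.

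For either sign, the eigenvector equations give

$$
\lambda y=\sigma v+\mathbf N_\perp^\top w,\qquad \lambda^2x=\sigma^2u+\lambda\mathbf Hx+\mathbf N_\perp\mathbf N_\perp^\top w.\tag{6}
$$

Applying $\boldsymbol\Pi_u$ to the second equation yields $\lambda w=\boldsymbol\Pi_u\mathbf Hu+O_{\mathbb P}(D^{-1/2}\|\lambda w\|_n)$. Therefore

$$
\lambda_\pm w_\pm=\tilde s/a_0+O_{\mathbb P}(\sqrt{\kappa/D}).\tag{7}
$$

For a point $(Y_+,Y_-)\in\mathbb R^2$, define the linear functionals

$$
\xi=\frac{\lambda_+^2Y_++\lambda_-^2Y_-}{2\sigma^2},\qquad \zeta=a_0\frac{\lambda_+^2Y_+-\lambda_-^2Y_-}{\lambda_+-\lambda_-},
$$

$$
\xi'=\frac{\lambda_+Y_++\lambda_-Y_-}{2\sigma},\qquad \zeta'=a_0\frac{\lambda_+Y_+-\lambda_-Y_-}{2}.
$$

Both $(\xi,\zeta/D)$ and $(\xi',\zeta'/D)$ converge to invertible linear maps. The limit of $\zeta/D$ vanishes on $(1,1)$, and that of $\zeta'/D$ on $(1,-1)$. We use the same letters for the vectors of values at the nodes. On $L$, equation (6) gives

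$$
\zeta=a_0\mathbf Hu+\frac{a_0}{\lambda_+-\lambda_-}\big\{\mathbf H(\lambda_+w_+-\lambda_-w_-)+\mathbf N_\perp\mathbf N_\perp^\top(w_+-w_-)\big\}.
$$

By (7), the first term in braces is $o_{\mathbb P}(\sqrt\kappa)$, and $w_+-w_-=2\tilde s/(a_0\sigma)+O_{\mathbb P}(\sqrt\kappa D^{-3/2})$. Treating the other functionals in the same way, we obtain

$$
\text{on }L:\quad \xi=u+O_{\mathbb P}(1/D),\qquad \zeta=a_0\mathbf Hu+\sigma^{-2}\mathbf N_\perp\mathbf N_\perp^\top\tilde s+o_{\mathbb P}(\sqrt\kappa/D),\tag{8}
$$

$$
\text{on }R:\quad \xi'=v+O_{\mathbb P}(1/D),\qquad \zeta'=\sigma^{-1}\mathbf N_\perp^\top\tilde s+O_{\mathbb P}(1/D).\tag{9}
$$

In particular, $\zeta=s+o_{\mathbb P}(\sqrt\kappa)$ on $L$, $\zeta=O_{\mathbb P}(1/D)$ on $L_0$, and $\zeta'=O_{\mathbb P}(D^{-1/2})$ on $R$. Up to $o_{\mathbb P}(1)$, the rows of $\mathbf Y$ are $(a_i/a_0)(1,1)$ on $L$ and $(b_j/b_0)(1,-1)$ on $R$.

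### B.2 The shape of the layers

We now consider Model I, where $s_i$ is the stray degree of node $i$. The empirical law of $s$ converges in probability, with all moments, to the Poisson law $(p_k)$ of mean $\log2$. Note that $p_0=1/2$, and $p_k\le p_1<3/8$ for $k\ge1$. Call $L_0,L_1,\dots$ the *layers*. The layers together with $R_1,R_2$ are the *classes*.

**Lemma 10.** *After subtracting a constant vector, each of the following has second moments $O_{\mathbb P}(1)$, and an empirical law converging in probability to a non-singular Gaussian:*

- *$(D^{1/2}\xi,\,D\zeta)$ on $L_0$;*
- *$(D^{1/2}\xi,\,D^{1/2}\zeta)$ on $L_k$, for fixed $k\ge1$;*
- *$(D^{1/2}\xi',\,D^{1/2}\zeta')$ on $R_k$.*

*Proof.* We have $\mathbf N_\perp=\boldsymbol\Pi_u\mathbf N\boldsymbol\Pi_v+\rho(\boldsymbol\Pi_ua)(\boldsymbol\Pi_vb)^\top$, so $\|\mathbf N_\perp-\boldsymbol\Pi_a\mathbf N\boldsymbol\Pi_b\|=O_{\mathbb P}(1)$. A variance calculation gives $b^\top\mathbf N^\top\tilde s=O_{\mathbb P}(n\sqrt\rho)$. Hence

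$$
\mathbf N_\perp^\top\tilde s=\mathbf N^\top\tilde s+O_{\mathbb P}(1),\qquad \mathbf N_\perp\mathbf N_\perp^\top\tilde s=\boldsymbol\Pi_a\mathbf N\mathbf N^\top\tilde s+O_{\mathbb P}(\sqrt D),
$$

where $\boldsymbol\Pi_a$ only subtracts a constant. Put

$$
g=\mathbf Nb/\sqrt D,\qquad f=\mathbf N\mathbf N^\top\tilde s/D,\qquad g'=\mathbf N^\top a/\sqrt D,\qquad f'=\mathbf N^\top\tilde s/\sqrt D.
$$

By (5), (8) and (9), the three pairs in the lemma are $(g,f)$, $(g,\mathbf Hg)$ and $(g',f')$. This holds up to additive constants, factors with positive limits, and $o_{\mathbb P}(1)$ errors. The second moment bounds follow from $\|\mathbf N\|\le C\sqrt D$ and (4). For the limit laws, condition on $\mathbf H$.

*On $R_k$.* The pairs $(g'_j,f'_j)=D^{-1/2}\sum_i\mathbf N_{ij}(1,\tilde s_i)$ are independent and identically distributed. Their covariance is $b_j(1-\rho b_j)\operatorname{diag}(a_0^2,\|\tilde s\|_n^2)$, which has a non-singular limit. The fourth moments of the summands total $O(1/D)$, so Lyapunov's theorem applies.

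*On $L_k$, $k\ge1$.* The $g_i$ are independent, identically distributed and asymptotically Gaussian, and $(\mathbf Hg)_i$ is the sum of $k$ of them other than $g_i$. Two nodes give independent pairs unless their closed stray neighbourhoods meet. This happens for at most $\sum_j(1+s_j)^2=O(n)$ pairs of nodes, so Chebyshev's inequality gives convergence of the empirical law.

*On $L_0$.* Fix distinct $i,i'\in L_0$, and let $t$ be $f'$ computed without rows $i$ and $i'$ of $\mathbf N$. With $\bar s$ the mean of $s$,

$$
f_i=D^{-1/2}\sum_j\mathbf N_{ij}t_j-\bar sD^{-1}\sum_j(\mathbf N_{ij}^2+\mathbf N_{ij}\mathbf N_{i'j}).
$$

The last term converges in probability to a constant. The $t_j$ are independent and centred, with positive limiting variances and bounded fourth moments. Thus $n^{-1}\sum_jb_j(1-\rho b_j)(b_j,t_j)^\top(b_j,t_j)$ converges to a non-singular diagonal matrix, and $n^{-1}\sum_jt_j^4=O_{\mathbb P}(1)$. Rows $i$ and $i'$ are independent of each other and of $t$. By Lyapunov's theorem conditional on $t$, the pairs $(g_i,f_i)$ and $(g_{i'},f_{i'})$ converge jointly to independent copies of a fixed non-singular Gaussian. Chebyshev's inequality completes the proof. ∎

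Fix a small $\delta>0$. A non-singular Gaussian gives uniformly small mass to narrow strips. So whp every subset of a class with at least $\delta n$ nodes has covariance at least $c_\delta\mathbf I$ in the coordinates of Lemma 10. Only finitely many classes are this large.

Say that $T$ is *heavy* in a class if it contains at least $\delta n$ of its nodes. Define the *exponent* $e(T)=-\log\det\mathbf M(T)/\log D$. The following bounds hold whp for all $T$ simultaneously. The middle column lists lower bounds on the two eigenvalues of $\operatorname{Cov}(T)$, up to a factor $c_\delta$. We write $\beta=\min(\gamma,4)-2$ and $\beta'=\min(\gamma,3)-2$, so that $0<\beta'\le\beta\le2$.

| $T$ is heavy in | eigenvalues at least | $e(T)$ at most, up to $o(1)$ |
|---|---|---|
| $L_0$ | $D^{-1},\,D^{-4}$ | $3+\beta$ |
| some $L_k$ with $k\ge1$, or some $R_k$ | $D^{-1},\,D^{-3}$ | $3+\beta'$ |
| two layers | $D^{-1},\,D^{-2}$ | $3$ |
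| $R_1$ and $R_2$ | $1,\,D^{-3}$ | $2+\beta'$ |
| a layer and some $R_k$ | $1,\,D^{-1}$ | $1$ |
| a layer, $R_1$ and $R_2$ | $1,\,1$ | $0$ |

The first two rows follow from the first bound in (3), and the others from the second, as follows.

- *Row three.* Use the coordinates $(D^{1/2}\xi,\zeta)$. One layer contributes at least $c_\delta\operatorname{diag}(1,0)$. The means of the parts in $L_k$ and $L_l$ differ by $(O(1),\,k-l+o(1))$.
- *Row four.* Use $(\xi',D^{1/2}\zeta')$. One community contributes at least $c_\delta\operatorname{diag}(0,1)$. The difference of means is bounded, with first coordinate bounded away from zero.
- *Row five.* The layer contributes at least $c_\delta D^{-1}qq^\top$, for a vector $q\to(1,1)$. The limiting difference of means is not parallel to $(1,1)$.
- *Row six.* The three limiting means are not collinear.

### B.3 The best partition

Call $2\Lambda(\mathcal T)/(n\log D)=\sum_k(|T_k|/n)\,e(T_k)$ the *value* of $\mathcal T$. Let $\mathcal T^*=(L_0,L_+,R)$. The second moment bounds above match the table for these three sets, so their exponents tend to $3+\beta$, $3$ and $2+\beta'$. The value of $\mathcal T^*$ tends to

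$$
V^*=\alpha(3+\beta/2)+(1-\alpha)(2+\beta').
$$

The plug-in mixture of $\mathcal T^*$ is admissible whp. This is immediate if $\gamma<\infty$, so let $\gamma=\infty$. The three components have peak densities $D^{5/2+o(1)}$, $D^{3/2+o(1)}$ and $D^{3/2+o(1)}$. By Markov's inequality, all but $o(n)$ nodes have a density within a factor $D^{o(1)}$ of the peak of their own component. This assigns almost all of $L_0$ to its own component. Almost all nodes of $L_+$ have $\zeta\ge1/2$, and so lie at squared Mahalanobis distance at least $D$ from the component of $L_0$. Using $\zeta$ or $\zeta'$, the same holds between almost every node and the components on the opposite side. The clusters therefore agree with $\mathcal T^*$ up to $o_{\mathbb P}(n)$ nodes. Since $\alpha>1/2$, each has more than $\tau n$ nodes.

Now take the clusters of any admissible mixture. Call a node *light* if its cluster is not heavy in its class. The layers with $k>\delta^{-1/2}$ hold at most $C\sqrt\delta\,n$ nodes, and every other class has at most $3\delta n$ light nodes. So at most $C\sqrt\delta\,n$ nodes are light.

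All exponents are at most $C$. For $\gamma<\infty$ this follows from the floor. For $\gamma=\infty$, each cluster is heavy in some class once $C\sqrt\delta<\tau$. By Lemma 9, fits therefore exist, and have value at least $V^*-o_{\mathbb P}(1)$. Light nodes contribute at most $C\sqrt\delta$ to the value, and we omit terms of this order below.

Call a cluster *left* if it is heavy in some layer and in neither $R_1$ nor $R_2$. At most two clusters are left, and there are three cases.

*Case 1: at most one cluster is left.* The nodes of $R$ contribute at most $(1-\alpha)(3+\beta')$. Nodes of $L$ outside a left cluster have exponent at most $1$. If a left cluster is heavy in two layers, $L$ contributes at most $3\alpha$. Otherwise it has mass at most $\alpha/2$ and exponent at most $5$, and $L$ again contributes at most $3\alpha$. The value is at most $V^*-\{\alpha\beta/2-(1-\alpha)\}$. The braces are positive because $\alpha>2/\min(\gamma,4)$.

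*Case 2: two clusters are left, and the third is heavy in a layer.* The third is also heavy in $R_1$ and $R_2$, so it has exponent at most $0$. If one left cluster is heavy in two layers, only the other can have exponent above $3$, by at most $\beta$ and on mass at most $\alpha/2$. If neither is, they cover at most two layers and contribute at most $\alpha\{(3+\beta)/2+4p_1\}$. Since $4p_1<3/2$, the value is in both situations at most $\alpha(3+\beta/2)\le V^*-2(1-\alpha)$.

*Case 3: two clusters are left, and the third is heavy only in $R_1$ and $R_2$.* The third cluster is $R$, up to light nodes. The left clusters cover $L$, so one of them is heavy in two layers. The value is then at most $3\alpha+(1-\alpha)(2+\beta')$ plus an excess due to the other left cluster. If that cluster is heavy only in $L_0$, the excess is at most $\beta$ times its mass. Otherwise it is at most $\alpha p_1\beta'<3\alpha\beta/8$. Reaching $V^*$ requires an excess of $\alpha\beta/2$.

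For small $\delta$, every fit therefore falls under Case 3, and its clusters agree with $\mathcal T^*$ up to $C\sqrt\delta\,n$ nodes. As $\delta$ is arbitrary, they agree up to $o_{\mathbb P}(n)$ nodes. The best matching of $\mathcal T^*$ with $(L,R_1,R_2)$ is correct on a proportion $\alpha/2+(1-\alpha)/2=1/2$ of the nodes. This proves Theorem 4. ∎

### B.4 The lower bound in Theorem 5

In Model II, $\kappa\to0$ and $n\kappa\to\infty$. Let $\mathcal C_1,\mathcal C_2\subset L$ have weights $a^{(1)}=1/2$ and $a^{(2)}=1$, and put $m_3=\lim n^{-1}\sum_{j\in L}a_j^3$.

The sum $\sum_{i\in\mathcal C_k}s_i^2$ equals $\sum_{i\in\mathcal C_k}\sum_j\mathbf H_{ij}a_j^2+O_{\mathbb P}(n\kappa^2)$, and the main term concentrates about its mean. The sample mean of $s$ is $O_{\mathbb P}(\kappa)$. So $s$ has sample variance $\{1+o_{\mathbb P}(1)\}\kappa a^{(k)}m_3$ on $\mathcal C_k$. The entries of $g=\mathbf Nb/\sqrt D$ are independent, centred and independent of $s$. They have a positive limiting sample variance on $\mathcal C_k$, and $n^{-1}\sum_{i\in\mathcal C_k}g_is_i=O_{\mathbb P}(\sqrt{\kappa/n})$.

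By (5) and (8), in the coordinates $(\sqrt D\xi,\zeta/\sqrt\kappa)$ the covariance of $\mathcal C_k$ converges to $\operatorname{diag}(v_k,a^{(k)}m_3)$, where $v_k>0$ does not depend on $c_0$. In these coordinates the floor is $O(\eta D^2/\kappa)$, which vanishes for $\gamma>3$.

Whp at least $cn\kappa$ nodes of $\mathcal C_1$ have a stray edge, and hence $s_i\ge1/2$. Since $\zeta=s+o_{\mathbb P}(\sqrt\kappa)$, all but $o_{\mathbb P}(n\kappa)$ of them have $\zeta_i\ge1/4$. They also have $|\xi_i|\le C$. For such a node, the squared Mahalanobis distance to component 1 exceeds that to component 2 by at least

$$
\{1-o_{\mathbb P}(1)\}\frac{\zeta_i^2}{\kappa m_3}-CD\ \ge\ \Big(\frac1{32m_3c_0}-C\Big)D,
$$

where $C$ does not depend on $c_0$. The log-weights and log-determinants of the two components differ by $O_{\mathbb P}(1)$. For small $c_0$, all these nodes are therefore misclassified. ∎

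## Appendix C Proof of Theorems 3, 6 and 7

We return to the coordinates of Section A.1.

### C.1 Consistency

Assume either that $\gamma\le2$, or that we are in the setting of Theorem 6. For $i\in\mathcal C_k$, let

$$
\boldsymbol\Sigma_k=\operatorname{Var}(W_i)=D^{-2}\sum_{j\ne i}\mathbf P_{ij}(1-\mathbf P_{ij})V_jV_j^\top,\qquad \boldsymbol\Psi_k=\boldsymbol\Sigma_k+\eta\mathbf I.
$$

Always $\boldsymbol\Sigma_k\preceq\mathbf I/D$, and in the setting of Theorem 6 also $\boldsymbol\Sigma_k\succeq c\mathbf I/D$. In both cases $\boldsymbol\Psi_k\succeq cD^{-2}\mathbf I$. Lemma 8(ii) and Markov's inequality therefore give

$$
\mathbf M(\mathcal C_k)\preceq O_{\mathbb P}(1)\,\boldsymbol\Psi_k.\tag{10}
$$

**Lemma 11.** *For every $\delta>0$, whp each $T\subset\mathcal C_k$ with $|T|\ge\delta n$ satisfies $\mathbf M(T)\succeq c_\delta\boldsymbol\Psi_k$.*

*Proof.* The vectors $z_i=\boldsymbol\Psi_k^{-1/2}(W_i-\mathbb EW_i)$, $i\in\mathcal C_k$, have a common law with $\mathbb E\|z_i\|^2\le d$. Each edge affects at most two of them. By the Efron–Stein inequality, the average of a Lipschitz function of the $z_i$ has variance $O(1/n)$. By tightness and the Arzelà–Ascoli theorem, the bounded-Lipschitz distance between their empirical law and their common law tends to zero in probability.

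Take $q$ with $q^\top\boldsymbol\Psi_kq=1$, and a small $\epsilon>0$. If $\eta\|q\|^2\ge\epsilon^2$, the floor gives $q^\top\mathbf M(T)q\ge c\epsilon^2$.

Otherwise $q^\top W_i$ has variance at least $1/2$. Moreover $\|q\|\le\epsilon D$, either because $\eta\ge D^{-2}$ or because $\boldsymbol\Sigma_k\succeq c\mathbf I/D$. So $q^\top W_i$ is a sum of independent terms bounded by $C\epsilon$. By the Berry–Esseen theorem, it lies in any interval of length $6\sqrt\epsilon$ with probability at most $C\sqrt\epsilon$. By the first paragraph, whp and uniformly in $q$, any interval of length $4\sqrt\epsilon$ contains $q^\top W_i$ for at most $C\sqrt\epsilon\,n$ nodes of $\mathcal C_k$.

By Lemma 8(ii), $|q^\top(Y_i-W_i)|>\sqrt\epsilon$ for at most $C\epsilon n$ nodes. For $\epsilon$ small in terms of $\delta$, no interval of length $2\sqrt\epsilon$ can therefore contain more than $\delta n/2$ of the values $q^\top Y_i$. Hence $q^\top\operatorname{Cov}(T)q\ge\epsilon/2$. ∎

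Put $\psi_k=-\frac12\log\det\boldsymbol\Psi_k=O(\log D)$. The trained classifier is admissible whp; for $\gamma=\infty$, this follows from Lemma 11 and Section A.3. By Lemma 9 and (10), the clusters $\mathcal T$ of any fit satisfy

$$
\Lambda(\mathcal T)\ge\sum_k|\mathcal C_k|\psi_k-O_{\mathbb P}(n).\tag{11}
$$

Define heavy clusters and light nodes as before, now with the communities as classes. At most $K^2\delta n$ nodes are light. By Lemma 11 and (3), a cluster $T$ that is heavy in $\mathcal C_k$ has $-\frac12\log\det\mathbf M(T)\le\psi_k+C_\delta$. If it is also heavy in another community, then $\mathbf M(T)\succeq c_\delta(\boldsymbol\Psi_k+\Delta\Delta^\top)$ with $\|\Delta\|\ge c$, and so

$$
-\tfrac12\log\det\mathbf M(T)\le\psi_k-\tfrac12\min(\gamma,1)\log D+C_\delta.
$$

Every admissible cluster has $-\frac12\log\det\mathbf M(T)\le C\log D$, by the floor or, if $\gamma=\infty$, because it is heavy in some community. In particular, fits exist.

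Comparing with (11), whp at most $C\delta n$ nodes lie in clusters that are heavy in two communities. For small $\delta$, each community therefore has a cluster that is heavy in it alone. These account for all $K$ clusters, so only light nodes are misclassified. As $\delta$ is arbitrary, $\mathrm{GM}(\gamma)$ is consistent.

### C.2 Bounded parameters, and Theorem 3(a)

Assume either that $\gamma\le1$ and $D\ge\log n$, or that we are in the setting of Theorem 6. With $r=D^{-\min(\gamma,1)/2}$, both cases have $cr^2\mathbf I\preceq\boldsymbol\Psi_k\preceq Cr^2\mathbf I$. Label the components of a fit to match the communities, and put

$$
y_i=(Y_i-\omega_{Z_i})/r,\qquad m_k=(\mu_k-\omega_k)/r,\qquad \mathbf G_k=\boldsymbol\Gamma_k/r^2,\qquad \ell_0=\ell+nd\log r.
$$

By Lemmas 8(ii) and 9, the trained classifier has $\ell_0\ge-Cn$, and hence so does the fit.

By consistency, $T_k\cap\mathcal C_k$ contains at least half of $T_k$ and half of $\mathcal C_k$. The mean $\bar y_k$ of the $y_i$ over this set is bounded, by Lemma 8(ii). Argue as in Lemma 9, keeping the weights and the quadratic terms from this set only. Lemma 11, or just the floor when $\gamma\le1$, gives

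$$
\ell_0\le Cn-\tfrac12\sum_k|T_k|\Big\{-2\log w_k+\log\det\mathbf G_k+c\operatorname{tr}\mathbf G_k^{-1}+\tfrac12(m_k-\bar y_k)^\top\mathbf G_k^{-1}(m_k-\bar y_k)\Big\}.
$$

The function $\log\det\mathbf G+c\operatorname{tr}\mathbf G^{-1}$ is bounded below, and has compact sublevel sets among positive-definite matrices. Hence whp

$$
1/w_k,\quad\|m_k\|,\quad\|\mathbf G_k\|,\quad\|\mathbf G_k^{-1}\|\ \le\ C.\tag{12}
$$

For $\gamma\le1$, this constant depends only on $K$ and $\nu$. On the event in (2), each node is at squared Mahalanobis distance at most $C(\delta^2/r^2+1)$ from its own component, and at least $c/r^2$ from the others. Choosing $\delta$ small in terms of $K$ and $\nu$ proves Theorem 3(a). ∎

### C.3 Proof of Theorem 6

Here $d=K$ and $r=D^{-1/2}$. We may take $V_i=(n/|\mathcal C_k|)^{1/2}e_k$ for $i\in\mathcal C_k$. Then $W_{ij}=(n/|\mathcal C_j|)^{1/2}x_{ij}$, where $Dx_{ij}$ is the number of neighbours of $i$ in $\mathcal C_j$.

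Let $\mathbf G_k^0=\operatorname{diag}(\mathbf B_{k1},\dots,\mathbf B_{kK})$. For $i\in\mathcal C_k$, the vector $\sqrt D(W_i-\omega_k)$ converges in law to $N_k\sim\mathcal N(0,\mathbf G_k^0)$, and has bounded fourth moments. By the first paragraph of the proof of Lemma 11, and Lemma 8(ii), the empirical law of the $y_i$ on $\mathcal C_k$ converges to that of $N_k$, together with second moments.

Consider parameters satisfying (12). At a node with $\|y_i\|\le D^{1/4}$, the other components have negligible density relative to its own. The remaining nodes contribute $o_{\mathbb P}(n)$ to $\ell_0$. So, uniformly over such parameters,

$$
\ell_0/n=\sum_k\pi_k\{\log w_k+\mathbb E\log\phi(N_k;m_k,\mathbf G_k)\}+o_{\mathbb P}(1).
$$

The limit has the unique maximiser $(\pi_k,0,\mathbf G_k^0)_{k\le K}$. The trained classifier converges to this point, since $\gamma>1$, and therefore so does every fit. By Lemma 8(iii), uniformly in $i$ and $k$,

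$$
-2\log\{w_k\phi(Y_i;\mu_k,\boldsymbol\Gamma_k)\}=D\{\chi_k(x_i)+o_{\mathbb P}(1)\}.\tag{13}
$$

For $i\in\mathcal C_k$, the coordinates of $Dx_i$ are independent binomials with success probabilities tending to zero. So $x_i$ satisfies the large deviation principle with speed $D$ and the Poisson rate function $I_k$. This function is continuous on $[0,\infty)^K$ and has compact sublevel sets.

*Above the threshold.* By compactness, the infimum of $I_k$ over $\{\chi_l\le\chi_k+\epsilon\}$ has a limit of at least $E_{\rm GM}$ as $\epsilon\to0$. For small $\epsilon$, a union bound shows that whp no node of $\mathcal C_k$ has $x_i$ in this set, for any $l\ne k$. By (13), the fit is exact.

*Below the threshold.* The difference

$$
\chi_k(x)-\chi_l(x)=\sum_j\{x_j^2(1/\lambda_{kj}-1/\lambda_{lj})+\lambda_{kj}-\lambda_{lj}\}
$$

is affine in $(x_1^2,\dots,x_K^2)$, and positive at $x=(\lambda_{lj})_j$. So every point where it is non-negative is a limit of points where it is positive. Hence there are $k\ne l$ and $x$ with $\chi_l(x)<\chi_k(x)$ and $\limsup DI_k(x)/\log n<1$.

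Choose $\lfloor n/\log^2n\rfloor$ nodes of $\mathcal C_k$, and ignore the edges among them. This changes their $x_i$ by $o_{\mathbb P}(1)$ uniformly, makes them independent, and preserves the large deviation principle. Each then lies in a given small ball around $x$ with probability at least $\exp[-D\{I_k(x)+o(1)\}]\ge n^{-1+c}$. So whp one of them does, and by (13) it is misclassified. ∎

### C.4 Proof of Theorem 7

Suppose $\chi_l(x)\le\chi_k(x)=:\varrho^2$. For every $s\in[0,1]$, minimising over $x$ coordinate by coordinate gives

$$
\varrho^2\ge(1-s)\chi_k(x)+s\chi_l(x)\ge s(1-s)\sum_j\frac{(\lambda_{kj}-\lambda_{lj})^2}{s\lambda_{kj}+(1-s)\lambda_{lj}}.
$$

Thus $\varrho^2\ge2E_{\rm CLT}$. Put $u_j=x_j/\lambda_{kj}-1$, so that $\sum_j\lambda_{kj}u_j^2=\varrho^2$ and $u_j\le\varrho/\sqrt{\lambda_*}$. The function $h(u)/u^2=\int_0^1(1-t)/(1+tu)\,dt$ is decreasing on $[-1,\infty)$. Therefore

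$$
I_k(x)=\sum_j\lambda_{kj}h(u_j)\ge\lambda_*h\big(\varrho/\sqrt{\lambda_*}\big)\ge\lambda_*h\Big(\sqrt{2E_{\rm CLT}/\lambda_*}\Big).
$$

In model (1), $\lambda_*=\varepsilon/2$, and maximising over $s$ gives $E_{\rm CLT}=(1-\sqrt\varepsilon)^2/4$. The lower bound equals $(\varepsilon/2)\,h(\varepsilon^{-1/2}-1)$, which is the stated expression for $E_{\rm GM}$. It is attained by $I_1$ at $x=(\sqrt\varepsilon/2,1/2)$, where $\chi_1(x)=\chi_2(x)$. ∎

### C.5 Completion of the proof of Theorem 3

Part (a) was proved in Section C.2, the consistency in (b) in Section C.1, and (c) follows from Theorem 4. It remains to construct the sequence in (b).

For $j\ge2$, take model (1) with $\varepsilon=1/j$ and $D=t_j\log n$, where $t_j=1/(2E_{\rm GM})$. By Theorem 7, $t_j\to\infty$. By Theorem 6, there is an increasing sequence $n_j$ such that, for $n\ge n_j$, we have $t_j\log n\le n/j$ and $\mathrm{GM}(\gamma)$ fails to be exact with probability at least $1-1/j$. Use the $j$th model for $n_j\le n<n_{j+1}$. The block matrices converge to the invertible matrix (1) with $\varepsilon=0$, so this sequence is regular. It has $D/\log n\to\infty$, and whp $\mathrm{GM}(\gamma)$ is not exact. ∎
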